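# Serial dependence identifies a regression curve under informative censoring: an exact criterion and a minimax wavelet estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=m(X_i)+\varepsilon_i$ be right-censored, where the covariates and the errors form two independent stationary sequences. Each censoring time may depend in an unknown way on its own covariate and lifetime. Given all covariates and lifetimes, the censoring times are independent. Under positivity conditions, we show that $m$ is identified up to an additive constant and the periods of the dependence of the errors, and that this is sharp. In particular, a continuous $m$ is identified up to a constant, for every such censoring mechanism, if and only if the errors are not independent. No parametric copula, instrument or completeness condition is used.

We then construct a nonlinear wavelet estimator of the centred curve. Suppose that $m$ is piecewise $r$-smooth, the data are geometrically $\alpha$-mixing and the design is regular. Suppose also that the errors have a smooth, aperiodic dependence of strength $\kappa$ at a known lag, on a sufficiently wide window where uncensored lifetimes have a density bounded below. The minimax mean integrated squared error is then of exact order $(n\kappa^2)^{-2r/(2r+1)}$, once $n\kappa^2$ exceeds a power of $\log n$. For fixed $\kappa$ this is the rate for complete data. The censoring mechanism needs no smoothness.

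**Key words:** Informative censoring; Identifiability; Minimax rate; Nonlinear wavelet-based estimator; Nonparametric regression; Strong mixing condition.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62G20; 62N01; 62M10.

## 1. Introduction

Nonlinear wavelet estimators are valued because a few discontinuities do not change the order of their mean integrated squared error (MISE). Hall and Patil (1995, 1996) established this for independent complete data, Truong and Patil (2001) for mixing data, and Li (2003) for censored density estimation. Yahia and Benatia (2011) studied regression with data that are both censored and strongly mixing. In their work, serial dependence is a nuisance to be kept small, and the censoring times are assumed independent of the lifetimes.

The second assumption is the more serious one. With independent observations it cannot be checked (Tsiatis, 1975), and without it the lifetime distribution can only be bounded (Peterson, 1976). The usual remedies restrict the joint law of lifetime and censoring time. One may assume a known copula (Zheng and Klein, 1995), a parametric copula (Czado and Van Keilegom, 2023), or a particular dependence on covariates (Heckman and Honoré, 1989). See Shih et al. (2026) for recent work on nonparametric regression. Repeated spells are known to help in mixed proportional hazards models (Abbring and van den Berg, 2003).

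The results closest to ours concern missing data, where one variable serves as a "shadow" for another (d'Haultfœuille, 2010). Y. Li et al. (2023) identify the law of a vector of outcomes whose missingness depends on their own values. They assume a completeness condition and estimate through parametric working models; see also Brown (1990) and Díaz (2026). W. Li et al. (2023) characterize the identifiable means through the range of a conditional expectation operator. These results recover the level of the mean, which ours do not. However, they rest on an integral equation of the first kind, and for continuous outcomes completeness fails for every dependence of finite rank.

In this paper we show that, in regression, serial dependence can replace the assumption of independent censoring. We consider the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i\in\mathbb Z, \tag{1}$$

where $X_i\in[0,1)$, and $\{X_i\}$, $\{\varepsilon_i\}$ are independent strictly stationary sequences. Here $Y_i$ is a lifetime, possibly on a logarithmic scale. We observe $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$ for $1\le i\le n$. The errors are not centred, so the target is the covariate effect
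$$m^\circ=m-\int_0^1m .$$

**Definition 1.** The censoring is *local* if, conditionally on $\{(X_j,Y_j)\}$, the $C_i$ are independent and the law of $C_i$ is a fixed function of $(X_i,Y_i)$.

Locality allows any dependence of $C_i$ on $(X_i,Y_i)$. We write $\pi(x,y)=P(\delta_1=1\mid X_1=x,Y_1=y)$.

**Definition 2.** For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficient $\alpha(j)$ is this quantity for the $\sigma$-fields generated by $(X_i,T_i,\delta_i)$, $i\le0$, and by $(X_i,T_i,\delta_i)$, $i\ge j$.

Under positivity conditions, Theorem 1 describes exactly which regression functions local censoring can confound. For continuous curves, independent errors are the only bad case. Under additional regularity conditions, Theorems 2 and 3 show that dependence of strength $\kappa$ yields the effective sample size $n\kappa^2$, even when $m$ has jumps.

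Section 2 defines the estimator. Section 3 contains the assumptions and the results, which are proved in Section 4. Three auxiliary lemmas are in the Appendix.

## 2. Notations and definition of estimators

Fix a lag $k\ge1$. The $i$-th *pair* is
$$(X,T,\delta,X',T',\delta')=(X_i,T_i,\delta_i,X_{i+k},T_{i+k},\delta_{i+k}).$$
Let $\ell$ and $f$ be the densities of $X_1$ and $\varepsilon_1$. When they exist, write the densities of $(X_1,X_{1+k})$ and $(\varepsilon_1,\varepsilon_{1+k})$ as
$$\ell(x)\ell(x')\,\omega(x,x')\qquad\text{and}\qquad f(e)f(e')\,\gamma(e,e').$$
An uncensored observation has subdensity $\rho(x,y)=\ell(x)f(y-m(x))\pi(x,y)$. Under local censoring, a fully uncensored pair has subdensity

$$\rho(x,y)\,\rho(x',y')\,\omega(x,x')\,\gamma\big(y-m(x),\,y'-m(x')\big). \tag{2}$$

Both $\rho$ and $\omega$ are determined by the law of the data, so the last factor is too, and it does not involve the censoring. This is a form of the classical invariance of odds ratios under selection; see Liang and Qin (2000).

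When $f$ is continuous and positive, let $\Gamma_j$ be the Radon measure on $\mathbb R^j$ obtained by dividing the law of $(\varepsilon_1,\dots,\varepsilon_j)$ by $f(e_1)\cdots f(e_j)$. The *group of periods* of the errors is
$$\mathcal P=\{v\in\mathbb R:\ \text{every }\Gamma_j\text{ is invariant under adding }v\text{ to any one coordinate}\}.$$

We now define the estimator. It uses constants $u\ge1$ and $\eta\in(0,1]$, integers $R,r_0\ge1$ and $L\ge k$, and a resolution $p=2^{j_0}$.

Put $J=[-u-4,u+4]$. Cut each side of $[0,1)\times J$ into $R$ equal parts, which gives $R^2$ rectangles $Q$. To each pair attach the vector
$$W=\big(\delta' I((X',T')\in Q)\big)_Q ,$$
whose Euclidean norm satisfies $|W|\le1$. Let $g$ be a $C^\infty$ probability density supported in $[-\eta,\eta]$, and define

$$q_Q(e)=\iint_Q\rho(x',y')\,\gamma(e,y'-m(x'))\,dx'dy',\qquad \Phi(z)=\int g(e-z)\,q(e)\,de,$$

where $q=(q_Q)_Q$. For $|t|\le u+3$, set

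$$F(x)(t)=\Phi(t-m(x))=\int g(y-t)\,q(y-m(x))\,dy. \tag{3}$$

Thus $F(x)$ is an element of $\mathcal H=L^2([-u-3,u+3];\mathbb R^{R^2})$. It is a translate, by $m(x)$, of one unknown curve. We first estimate $F$ and then align these curves, as in the shape-invariant models of Härdle and Marron (1990). Below, $\|\cdot\|$ is the norm of $L^2([0,1);\mathcal H)$, and $\mathcal D_j$ is the set of dyadic intervals of length $2^{-j}$.

*Step 1: thinning.* Let $\Lambda=\lceil\log n\rceil$ and $\nu=\lfloor n/(12L)\rfloor$. For $1\le s\le L$, the $s$-th subsample consists of the pairs with indices $s+3Ll$, $0\le l<4\nu$. Divide each subsample into four consecutive groups of $\nu$ pairs. Let $K_a(\cdot)$ count the pairs of group $a$ that satisfy a given condition.

*Step 2: local estimates from one subsample.* Define $j_2$ by $2^{j_2}\le\nu/\Lambda^3<2^{j_2+1}$, and put $j_1=\lceil j_2/2\rceil$. Let $I\in\mathcal D_j$ with $j_1\le j\le j_2$, and put $w=2^{j-j_2}$. Let $H$ run over the partition of $J$ into $1/w$ equal intervals, and let $I'$ run over $\mathcal D_{j_2-j}$. Let $V(I,H,I')$ be the sum of $W$ over the pairs of group 3 with $X\in I$, $T\in H$, $\delta=1$ and $X'\in I'$. Set

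$$Z_I(t)=\frac1\nu\sum_{H,I'}\Big(\int_Hg(y-t)\,dy\Big)\frac{K_4(X\in I)\,K_4(X'\in I')\;V(I,H,I')}{\{1+K_1(X\in I,T\in H,\delta=1)\}\{1+K_2(X\in I,X'\in I')\}}, \tag{4}$$

and $P_I=Z_I\mathbf 1_I$. The counts cancel the factors $\rho(x,y)$ and $\omega$ in (2). Undersmoothed weights from separate samples are a familiar device; see Newey and Robins (2018).

For $I\in\mathcal D_j$ with $j<j_1$, put
$$P_I=\Pi_I\sum_{I_1\in\mathcal D_{j_1}}P_{I_1},$$
where $\Pi_I$ is the orthogonal projection onto the $\mathcal H$-valued polynomials of degree less than $r_0$ on $I$. Finally, let $\hat P_I$ be the average of $P_I$ over the $L$ subsamples.

*Step 3: thresholding.* If $I_-,I_+$ are the halves of $I$, put $\hat d_I=\hat P_{I_-}+\hat P_{I_+}-\hat P_I$. For $j<j_1$, this is the component along the multiwavelets of Alpert (1993) attached to $I$. With $\tau=\Lambda^2\nu^{-1/2}$, define

$$\hat F=\sum_{I\in\mathcal D_{j_0}}\hat P_I+\sum_{j=j_0}^{j_2-1}\sum_{I\in\mathcal D_j}\hat d_I\,I(\|\hat d_I\|>\tau). \tag{5}$$

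*Step 4: alignment.* Let $\hat\theta(x,x')$ be the smallest minimizer over $\theta\in[-2,2]$ of
$$\int_{-u-1}^{u+1}\big|\hat F(x)(t+\theta)-\hat F(x')(t)\big|^2dt .$$
The estimator of $m^\circ$ is
$$\hat m(x)=\int_0^1\hat\theta(x,x')\,dx' .$$

## 3. Assumptions and main results

For identification we need only the following positivity condition.

**H.** The finite-dimensional laws of $\{X_i\}$ have almost everywhere positive densities. The density $f$ is continuous and positive on $\mathbb R$. The censoring is local and $\pi>0$.

**Theorem 1.** *Consider model (1) with measurable $m$, under (H).*

*(i) If the errors are independent, then $\mathcal P=\mathbb R$. Otherwise $\mathcal P=a\mathbb Z$ for some $a\ge0$.*

*(ii) Suppose a second model of the form (1), with regression function $m^*$, satisfies (H) and gives the same law to $\{(X_i,T_i,\delta_i)\}$. Then there is a constant $b$ such that $m-m^*\in b+\mathcal P$ almost everywhere.*

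*(iii) Conversely, let $m^*$ be measurable with $m-m^*\in b+\mathcal P$. Consider the second model with regression function $m^*$, the same covariates, and errors distributed as $\{\varepsilon_i+b\}$. The two models can be given censoring mechanisms satisfying (H) under which their observations have the same law.*

For estimation, fix integers $r\ge1$ and $N\ge0$, and a constant $A\ge1$. Let $0<\kappa\le1$; this parameter may depend on $n$. The following assumptions replace (H).

**A.1** The sequence $\{(X_i,T_i,\delta_i)\}$ is stationary and $\alpha(j)\le\bar\alpha(j)$. Here either $\bar\alpha(j)=Ae^{-j/A}$ (the geometric case), or $\bar\alpha(j)=Aj^{-\lambda}$ with $\lambda>40$.

**A.2** We have $A^{-1}\le\rho\le A$ on $[0,1)\times J$, and
$$P(\delta_1=\delta_{1+k}=1\mid X_1,Y_1,X_{1+k},Y_{1+k})=\pi(X_1,Y_1)\,\pi(X_{1+k},Y_{1+k}).$$

**A.3** The functions $\ell$ and $\omega$ exist and take values in $[A^{-1},A]$. The function $\omega$ is $A$-Lipschitz.

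**A.4** The function $\gamma$ exists. On $[-u-5,u+5]^2$ it is $C^2$ and bounded by $A$, and its partial derivatives of orders one and two are bounded by $A\kappa$. Moreover,
$$\max_{|e|,|e'|\le u}|\gamma(e+v,e')-\gamma(e,e')|\ \ge\ \kappa|v|/A\qquad\text{for }|v|\le4 .$$

**A.5** We have $|m|\le1$. There are at most $N$ breakpoints, and on each open interval of $(0,1)$ that they delimit, $m$ has derivatives of orders $1,\dots,r$ bounded by $A$.

Identity (2) holds under these assumptions. We choose $r_0\ge r$, $\eta\le1/(8A^2)$ and $R>\max\{N,4A^2(|J|+A)\}$. We let $L$ be the smallest integer $L\ge k$ with $\bar\alpha(L)\le n^{-10}$. Thus $L=O(\log n)$ in the geometric case and $L=O(n^{10/\lambda})$ otherwise.

Let $p_*\ge1$ be the smallest power of two with $p_*^{2r+1}\ge n\kappa^2$. The positive constants $c$, $c'$ and $n_0$ depend only on $A,N,r,r_0,k,u,\lambda,R$ and $g$. They never depend on $n$, $p$, $\kappa$ or the model.

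**Theorem 2.** *Under (A.1)–(A.5), the following bounds hold for $n\ge n_0$.*

*(a) If $p_*\le p\le2n^{1/3}$, then*
$$E\int(\hat m-m^\circ)^2\le c\,\frac{p+L(\log n)^6}{n\kappa^2}.$$

*(b) The choice $p=1$, which uses neither $\kappa$ nor the value of $r\le r_0$, gives*
$$E\int(\hat m-m^\circ)^2\le c\,L(\log n)^6\,(n\kappa^2)^{-2r/(2r+1)}.$$

**Theorem 3.** *Let $\mathcal M_\kappa$ be the class of models (1) satisfying (A.1)–(A.5), with $A$ at least a constant depending only on $k$, $u$ and $\lambda$. For all $n\ge1$ and $\kappa\in(0,1]$,*
$$\inf_{\tilde m}\ \sup_{\mathcal M_\kappa}E\int(\tilde m-m^\circ)^2\ \ge\ c'\min\big\{1,(n\kappa^2)^{-2r/(2r+1)}\big\},$$
*where the infimum is over all estimators. Consequently, in the geometric case, if $n\ge n_0$ and $n\kappa^2\ge(\log n)^{14r+7}$, the minimax MISE is of exact order*
$$(n\kappa^2)^{-2r/(2r+1)},$$
*and $\hat m$ with $p=p_*$ attains it.*

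For a fixed model, these theorems take a simpler form.

**Corollary 1.** *(a) Among models satisfying (H) with continuous regression functions, the law of the observations determines $m^\circ$ whenever the errors are not independent. If they are independent, any two regression functions are confounded by suitable censoring mechanisms.*

*(b) Assume (A.3), (A.5) and (A.1), either in the geometric case or with $\lambda>20(r+1)$. Let $f$ be continuous and positive. Let the censoring be local, with $\pi$ bounded away from zero on bounded sets. Suppose that $\gamma\in C^2(\mathbb R^2)$, and that $\gamma(e+v,e')\equiv\gamma(e,e')$ only for $v=0$. Then, for suitable $u,\eta,R$ and $p\asymp n^{1/(2r+1)}$,*
$$E\int(\hat m-m^\circ)^2=O\big(n^{-2r/(2r+1)}\big).$$

**Remark 1.** The functions $\pi$, $f$ and $\ell$ need no smoothness in Theorem 2. The bound $|m|\le1$ fixes the unit of measurement, and (A.2) asks for follow-up on a window that is wide in this unit. Nothing need be observed outside that window.

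**Remark 2.** Consider Gaussian errors with a fixed variance and lag-$k$ correlation $\varrho$, where $0<|\varrho|\le1/2$. Then (A.4) holds with $\kappa=|\varrho|$. Indeed, the derivatives of $\log\gamma$ are $O(|\varrho|)$ on the window, and $\log\gamma(e+v,e')-\log\gamma(e,e')$ is affine in $e'$ with slope of order $\varrho v$. Dependence of rank one, for which completeness fails, is also allowed; an example appears in the proof of Theorem 3.

**Remark 3.** Our assumptions and those of Yahia and Benatia (2011) are not nested. We add the structure (1) and restrict the memory of the censoring, while we drop its independence from the lifetimes. Assumption (A.2) allows $C_i=\Psi(X_i,Y_i,U_i)$, where $\{U_i\}$ is stationary and independent of the covariates and errors, and $U_1,U_{1+k}$ are independent. Some restriction on memory is unavoidable, since censoring two coupled lifetime sequences wherever they differ produces identical data. We make no claim about the level of $m$. The logarithmic powers and the bound on $\lambda$ are not optimized.

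**Remark 4.** Identification does not come from additivity alone. Suppose instead that $\varepsilon_i=G(X_i,Y_i)$, where $G$ is continuous and each $G(x,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Assume (H), and let $\gamma$ be continuous. The last factor in (2) becomes $\gamma(G(x,y),G(x',y'))$. If $e\mapsto\gamma(e,\cdot)$ is one-to-one, this factor shows which points $(x,y)$ have the same value of $G$. Hence all quantile–quantile maps between the conditional laws of $Y$ are identified.

## 4. Proofs

The proof of Theorem 2 rests on four lemmas, in which (A.1)–(A.5) are assumed and $n$ is large. Lemma 1 reduces the problem to estimating $F$. Lemma 2 bounds the bias, and Lemmas 3 and 4 bound the stochastic error.

Call an interval *regular* if its interior contains no breakpoint, and *singular* otherwise. Each $\mathcal D_j$ has at most $N$ singular intervals. For $j_1\le j\le j_2$ and $h=2^{-j}$, the definitions give

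$$h\le w,\qquad \Lambda^3\le\nu hw<2\Lambda^3 . \tag{6}$$

Since $L\le cn^{1/4}$, we also have $2^{j_1}>2n^{1/3}\ge p_*$.

**Lemma 1.** *We have $\int(\hat m-m^\circ)^2\le c\kappa^{-2}\|\hat F-F\|^2$.*

*Proof.* We first show that

$$\int_{-u}^u|\Phi(z+v)-\Phi(z)|^2dz\ge c'\kappa^2v^2,\qquad|v|\le4. \tag{7}$$

Let $v\ne0$, and put
$$D(e,e')=\frac{\gamma(e+v,e')-\gamma(e,e')}{v}=\int_0^1\partial_1\gamma(e+sv,e')\,ds .$$
On $[-u-1,u+1]^2$, this function is $A\kappa$-Lipschitz in each variable. By (A.4), $|D(e_0,e_0')|\ge\kappa/A$ at some point of $[-u,u]^2$. Hence $D$ has constant sign, and $|D|\ge\kappa/(2A)$, whenever $|e-e_0|$ and $|e'-e_0'|$ are at most $1/(4A^2)$.

Because $R>N$, one of the $R$ equal subintervals of $[0,1)$ is regular. Take $x_0$ in its interior, and let $Q$ be the rectangle containing $(x_0,e_0'+m(x_0))$. Almost everywhere on $Q$,
$$|y'-m(x')-e_0'|\le(|J|+A)/R\le1/(4A^2).$$
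The $Q$-coordinate of $\Phi(z+v)-\Phi(z)$ equals
$$v\int g(e-z)\iint_Q\rho(x',y')\,D(e,y'-m(x'))\,dx'dy'\,de .$$
For $|z-e_0|\le\eta$, its absolute value is at least $|v|\kappa|Q|/(2A^2)$. These $z$ occupy a subset of $[-u,u]$ of length at least $\eta$, which proves (7).

Now put $e(x)=\|\hat F(x)-F(x)\|_{\mathcal H}$ and $\theta_0=m(x)-m(x')$. By (3), $F(x)(\cdot+\theta_0)=F(x')$ on $[-u-1,u+1]$. So the square root of the criterion in Step 4 is at most $e(x)+e(x')$ at $\theta_0$, and hence also at $\hat\theta$. Therefore
$$\Big(\int_{-u-1}^{u+1}|\Phi(t+\hat\theta-m(x))-\Phi(t-m(x'))|^2dt\Big)^{1/2}\le2\{e(x)+e(x')\}.$$
Substituting $z=t-m(x')$ and applying (7) with $v=\hat\theta-\theta_0$ gives
$$|\hat\theta-\theta_0|\le c\kappa^{-1}\{e(x)+e(x')\}.$$
Since $\int\theta_0\,dx'=m^\circ(x)$, integration finishes the proof. □

By an *ideal subsample* we mean $4\nu$ independent copies of one pair. Let $M_I$ be the expectation of $P_I$ for an ideal subsample.

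**Lemma 2.** *Let $I\in\mathcal D_j$. If $j\ge j_1$, then $\|M_I\|\le c|I|^{1/2}$. If $I$ is regular, then*
$$\|M_I-F\mathbf 1_I\|\le\begin{cases}c\,(\Lambda^3/\nu)^{1/2},& j_1\le j\le j_2,\\[2pt] c\,(\Lambda^3|I|/\nu)^{1/2}+c\,\kappa|I|^{r+1/2},& j<j_1.\end{cases}$$

*Proof.* Let $j\ge j_1$. The four groups are independent, so the expectation of each term of (4) factorizes. For a binomial variable $K$ with parameters $\nu$ and $\beta$,
$$E\frac1{1+K}=\frac{1-(1-\beta)^{\nu+1}}{(\nu+1)\beta}.$$
For $K_1$ and $K_2$, the probabilities $\beta$ are of order $hw$, by (A.2) and (A.3). By (6), both expectations therefore equal $(\nu\beta)^{-1}(1+O(1/\nu))$. Also,
$$E\{K_4(X\in I)K_4(X'\in I')\}=\nu^2P(X\in I)P(X'\in I')\,(1+O(1/\nu)).$$
Since $\omega$ is Lipschitz and bounded below, and $h\le w$,
$$\frac{\omega(x,x')\,P(X\in I)P(X'\in I')}{P(X\in I,X'\in I')}=1+O(w)\qquad\text{on }I\times I'.$$

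Compute $EV(I,H,I')$ from (2) and sum over $I'$. All terms are nonnegative, $|q|\le A$, and $1/\nu\le w$. We obtain, uniformly in $t$,

$$EZ_I(t)=\sum_H\Big(\int_Hg(y-t)\,dy\Big)\frac{\iint_{I\times H}\rho(x,y)\,q(y-m(x))\,dxdy}{\iint_{I\times H}\rho(x,y)\,dxdy}+O(w). \tag{8}$$

This is bounded, which proves the first claim.

Suppose $I$ is regular. Then $q(y-m(x))$ oscillates by $O(w)$ on $I\times H$. So (8) and (3) give $EZ_I(t)=F(x)(t)+O(w)$ for almost every $x\in I$. Hence
$$\|M_I-F\mathbf 1_I\|\le cwh^{1/2}\le c2^{-j_2/2}\le c(\Lambda^3/\nu)^{1/2}.$$

Now let $I$ be regular with $j<j_1$. At level $j_1$ we have $w\le c(\Lambda^3/\nu)^{1/2}$. Since $\Pi_I$ is a contraction,
$$\|M_I-\Pi_IF\|\le c(\Lambda^3|I|/\nu)^{1/2}.$$
By (A.4), $|q'|\le A\kappa$. Placing one derivative on $q$ and the others on $g$ shows that $\Phi',\dots,\Phi^{(r)}$ are bounded by $c\kappa$. By the chain rule, so is the $r$-th derivative of $F$ on $I$. Taylor's formula gives $\|\Pi_IF-F\mathbf 1_I\|\le c\kappa|I|^{r+1/2}$. □

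Call a subsample *balanced* if, in each group and at each level $j_1\le j\le j_2$, the counts of the events
$$\{X\in I,T\in H,\delta=1\},\quad\{X\in I,X'\in I'\},\quad\{X\in I\},\quad\{X'\in I'\}$$
are all within a factor 2 of their expectations. These expectations are of order $\Lambda^3$, $\Lambda^3$, $\nu h$ and $\nu w$ respectively. There are at most $cn\Lambda$ such counts. By Chernoff's bound, an ideal subsample is unbalanced with probability at most $ce^{-c'\Lambda^3}$. For every subsample, balanced or not, $|Z_I(t)|\le\nu^2$.

**Lemma 3.** *Suppose two balanced subsamples differ in one pair, whose first covariate is $X$ in one and $X^*$ in the other. For every $I\in\mathcal D_j$ with $j\le j_2$, the corresponding statistics satisfy*
$$\|P_I-P_I^*\|\le c\,|I|^{-1/2}\nu^{-1}\{\mathbf 1_I(X)+\mathbf 1_I(X^*)+|I|\}.$$

*Proof.* Let $j\ge j_1$. View (4) as a sum over the pairs of group 3 with first covariate in $I$. Since $\int_Hg(y-t)\,dy\le cw$, each such pair contributes at most
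$$cw\,\frac{\nu h\cdot\nu w}{\nu\Lambda^6}\le\frac c{\nu h}.$$
We examine the four groups in turn.

* A change in group 3 affects $Z_I$ only if $X$ or $X^*$ lies in $I$. The effect is at most $c/(\nu h)$.
* A change in group 1 or 2 also matters only in that case. It modifies at most two denominators, each by a relative amount $c/\Lambda^3$. Each of them is attached to at most $c\Lambda^3$ pairs of group 3. The effect is again at most $c/(\nu h)$.
* A change in $K_4(X\in I)$ occurs only in the same case. It modifies at most $c\nu h$ contributions by a relative amount $c/(\nu h)$, with total effect at most $c/(\nu h)$.
* A change in group 4 also modifies $K_4(X'\in I')$ for at most two intervals $I'$, by a relative amount $c/(\nu w)$. This concerns at most $c\Lambda^3$ pairs, so the effect is at most $c\Lambda^3/(\nu^2hw)\le c/\nu$.

Thus, uniformly in $t$,
$$|Z_I(t)-Z_I^*(t)|\le c(\nu h)^{-1}\{\mathbf 1_I(X)+\mathbf 1_I(X^*)+h\},$$
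which is the claim for $j\ge j_1$.

For $j<j_1$, use this bound at level $j_1$ together with
$$\|\Pi_I\psi\|\le c|I|^{-1/2}\int_I\|\psi(x)\|_{\mathcal H}\,dx .$$
The last inequality holds because the orthonormal Legendre polynomials on $I$ of degree less than $r_0$ are bounded by $c|I|^{-1/2}$. □

The first part of the next lemma shows that averaging over the subsamples recovers the factor $L$ lost by thinning.

**Lemma 4.** *(a) For $j\le j_2$, we have $E\sum_{I\in\mathcal D_j}\|\hat P_I-M_I\|^2\le c2^j/n$.*

*(b) There is an event $\Omega$ with $P(\Omega^c)\le cn^{-4}$ on which $\|\hat P_I-M_I\|\le c\Lambda\nu^{-1/2}$ for all dyadic $I$ of level at most $j_2$.*

*Proof.* The statistics depend on a pair only through $W$ and the finest cells containing $X$, $(T,\delta)$ and $X'$. All censored values, and all values outside $J$, count as one cell. This discretized pair takes at most $cn^2$ values.

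Fix $s,s'\le L$. Let $U_l$ and $U_l'$ be the discretized pairs with indices $s+3Ll$ and $s'+3Ll$. The couples $(U_l,U_l')$ for different $l$ involve times more than $L$ apart. By Lemma 5, their joint law is within
$$4\nu\cdot cn^4\cdot n^{-10}\le cn^{-5}$$
in total variation of the law of independent couples with the same marginals.

(a) Let $S=\sum_{I\in\mathcal D_j}(P_I-M_I)$, and let $S_s$ be its value on the $s$-th subsample. Always $\|S\|\le cn^2$.

For an ideal subsample, replace one pair by an independent copy. If both subsamples are balanced, Lemma 3 and the disjointness of the intervals show that $S$ changes by at most $c2^{j/2}/\nu$. The unbalanced case has probability at most $ce^{-c'\Lambda^3}$. Hence the change has $L^4$ norm at most $c2^{j/2}/\nu$.

Put $a_i=\bar\alpha(i-k)$ for $i>k$, and $a_i=1$ otherwise. Then $\alpha(\sigma(U_l),\sigma(U_l'))\le a_{|s-s'|}$. Lemma 6 and the total variation bound give
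$$|E\langle S_s,S_{s'}\rangle|\le c\,a_{|s-s'|}^{1/2}\,2^j/\nu+cn^{-1}.$$
Average over $s$ and $s'$. Since $\sum_ia_i^{1/2}<\infty$ and $L\nu\asymp n$, this proves (a).

(b) Consider an ideal subsample, and let $X^{(l)}$ be the first covariate of its $l$-th pair. Let $\xi_l$ be the martingale differences of $P_I-M_I$ obtained by revealing the pairs in order. Then $\xi_l$ is the conditional expectation, given the pairs up to the $l$-th, of the change in $P_I$ when the $l$-th pair is replaced by an independent copy. By Lemma 3,
$$\|\xi_l\|\le c|I|^{-1/2}\nu^{-1}\{\mathbf 1_I(X^{(l)})+|I|\}+\zeta_l,$$
where $\zeta_l$ accounts for the unbalanced case and satisfies $(E\zeta_l^\Lambda)^{1/\Lambda}\le cn^2e^{-c'\Lambda^2}$.

For a balanced subsample, $\sum_l\mathbf 1_I(X^{(l)})\le c\nu|I|$. It follows that $(\sum_l\|\xi_l\|^2)^{1/2}$ has $L^\Lambda$ norm at most $c\nu^{-1/2}$. Lemma 7 yields
$$(E\|P_I-M_I\|^\Lambda)^{1/\Lambda}\le c\Lambda\nu^{-1/2}.$$
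By Markov's inequality, $\|P_I-M_I\|\le e^{10}c\Lambda\nu^{-1/2}$ except with probability $n^{-10}$.

Take a union over the at most $2n$ intervals. Transfer the result to each actual subsample by the total variation bound, and take a union over the $L$ subsamples. The triangle inequality then gives (b). □

**Proof of Theorem 1.** (i) The set $\mathcal P$ is a subgroup of $\mathbb R$. It is closed, because translation of a Radon measure is vaguely continuous. Hence it is $\mathbb R$ or $a\mathbb Z$ with $a\ge0$. If $\mathcal P=\mathbb R$, each $\Gamma_j$ is a multiple of Lebesgue measure. The multiple must be one, so the errors are independent. The converse is immediate.

(ii) For $x\in[0,1)^j$, write $m(x)=(m(x_1),\dots,m(x_j))$. By locality,
$$P\big((Y_1,\dots,Y_j)\in dy,\ \delta_1=\dots=\delta_j=1\mid (X_1,\dots,X_j)=x\big)=\prod_{i=1}^j\pi(x_i,y_i)f(y_i-m(x_i))\ \Gamma_j(dy-m(x)).$$
For almost every $x$, this measure is determined by the law of the observations.

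The case $j=1$ shows that the positive function $\pi(x,y)f(y-m(x))$ is the same in the two models, almost everywhere. A set on which one coordinate lies in a Lebesgue null set has measure zero under $\Gamma_j$ and $\Gamma_j^*$. We may therefore divide by the product, and obtain
$$\Gamma_j(\cdot-m(x))=\Gamma_j^*(\cdot-m^*(x))\qquad\text{for almost every }x.$$

Put $d=m-m^*$. The translate of $\Gamma_j$ by $(d(x_1),\dots,d(x_j))$ thus equals $\Gamma_j^*$ for almost every $x$. Compare two vectors $x$ that differ in one coordinate. Fubini's theorem shows that, for almost every $(z,z')$, adding $d(z)-d(z')$ to that coordinate preserves $\Gamma_j$. There are countably many choices of $j$ and of the coordinate. So $d(z)-d(z')\in\mathcal P$ almost everywhere, which proves (ii).

(iii) Put $d=m-m^*-b$, which takes values in $\mathcal P$. Given the covariates and the errors, draw $\varepsilon_i^*$ independently for each $i$ by a Metropolis step. For each sign, let
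$$\varepsilon_i^*=\varepsilon_i\pm d(X_i)\quad\text{with probability}\quad\tfrac12\min\{1,f(\varepsilon_i\pm d(X_i))/f(\varepsilon_i)\},$$
and let $\varepsilon_i^*=\varepsilon_i$ otherwise.

Fix the covariates and put $v=d(X_i)$. Under the law of $(\varepsilon_1,\dots,\varepsilon_j)$, the move of the $i$-th coordinate from $e_i$ to $e_i+v$ has weight
$$\tfrac12\min\{f(e_i),f(e_i+v)\}\prod_{l\ne i}f(e_l)\ \Gamma_j(de).$$
The reverse move has the same weight, because $v\in\mathcal P$. So each one-coordinate kernel is reversible. These kernels commute, hence their product is reversible.

Given the covariates, $(\{\varepsilon_i\},\{\varepsilon_i^*\})$ is therefore an exchangeable couple. In particular, $\{\varepsilon_i^*\}$ is independent of the covariates and has the law of $\{\varepsilon_i\}$. Moreover, the errors $\varepsilon_i$ are obtained from the $\varepsilon_i^*$ by the same product kernel.

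Let $Y_i^*=m^*(X_i)+b+\varepsilon_i^*$. In both models take
$$C_i=Y_i+1\ \text{ if }Y_i=Y_i^*,\qquad C_i=(Y_i\wedge Y_i^*)-1\ \text{ otherwise}.$$
The observations of the two models coincide. The censoring is local in each, since both conditional kernels are products. Finally, $Y_i=Y_i^*$ exactly when $\varepsilon_i^*=\varepsilon_i+d(X_i)$. This event has positive conditional probability given the covariates and either error sequence, so (H) holds for both models. □

**Proof of Theorem 2.** Put $\bar p=\max(p,p_*)=2^{\bar j}$, so that $\bar j<j_1$. We work on the event $\Omega$.

Let $I$ be regular, of level at least $\bar j$. Then $\kappa|I|^{r+1/2}\le n^{-1/2}$, and Lemmas 2 and 4(b) give

$$\|\hat P_I-F\mathbf 1_I\|\le c\Lambda^{3/2}\nu^{-1/2}\le\tau/3. \tag{9}$$

The same bound holds for singular intervals of level $j_2$, because $|F|\le A$ and $2^{-j_2}\le2\Lambda^3/\nu$. The halves of a regular interval are regular. Hence (9) implies $\|\hat d_I\|\le\tau$ for every regular $I$ with level in $[\bar j,j_2)$.

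Let $\mathcal T$ consist of the dyadic intervals with level in $[j_0,j_2)$ that are singular or have level less than $\bar j$. Only members of $\mathcal T$ can survive the thresholding. The parent of a member of $\mathcal T$ of level above $j_0$ is again in $\mathcal T$. Therefore (5) telescopes to

$$\hat F=\sum_{I\in\mathcal L}\hat P_I-\sum_{I\in\mathcal T}\hat d_I\,I(\|\hat d_I\|\le\tau), \tag{10}$$

where $\mathcal L$ is a partition of $[0,1)$. It consists of the regular intervals of level $\bar j$, and of at most $2N$ intervals at each finer level. Each of the latter is regular or has level $j_2$, so it satisfies (9).

Intervals of one level are disjoint. The second sum in (10) thus has norm at most
$$\tau\sum_j\big(\#(\mathcal T\cap\mathcal D_j)\big)^{1/2}\le c\tau\big\{\Lambda+p_*^{1/2}I(p<p_*)\big\}.$$
For the first sum, Lemma 2 and (9) give
$$\Big\|\sum_{I\in\mathcal L}\hat P_I-F\Big\|^2\le2\sum_{I\in\mathcal D_{\bar j}}\|\hat P_I-M_I\|^2+c\Big(\frac{\Lambda^3}\nu+\kappa^2\bar p^{-2r}+\Lambda\tau^2\Big).$$

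We have $\kappa^2\bar p^{-2r}\le\bar p/n$ and $\tau^2\le cL\Lambda^4/n$. By Lemma 4(a),
$$E\big\{\|\hat F-F\|^2I(\Omega)\big\}\le\frac cn\big\{\bar p+L\Lambda^6+L\Lambda^4p_*I(p<p_*)\big\}.$$
Apply Lemma 1 on $\Omega$, and the bound $|\hat m-m^\circ|\le4$ on $\Omega^c$. This proves (a). It also proves (b) when $n\kappa^2\ge1$, since then $p_*\le2(n\kappa^2)^{1/(2r+1)}$. When $n\kappa^2<1$, part (b) follows from the boundedness of the loss. □

**Proof of Theorem 3.** Let the $X_i$ be independent and uniform. Put $B=u+5$, and let $f$ be the uniform density on $[-2B,2B]$. On this interval define $s_1(e)=e/(8B)$. Define $s_2(e)=1/4$ for $|e|\le B$ and $s_2(e)=-1/4$ otherwise. Both functions have mean zero under $f$ and are bounded by $1/4$.

Let $\{\sigma_i\}$ be independent symmetric signs. Given the signs, draw the $\varepsilon_i$ independently, with densities
$$f(e)\{1+\kappa\sigma_is_1(e)+\sigma_{i-k}s_2(e)\}.$$
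The errors are stationary and $k$-dependent, with marginal density $f$ and
$$\gamma(e,e')=1+\kappa s_1(e)s_2(e').$$
On $[-B,B]^2$ this equals $1+\kappa e/(32B)$.

Put $C_i=2B+2$ if $Y_i\in J$, and $C_i=-2B-2$ otherwise. This censoring is local, and $\rho=1/(4B)$ on $[0,1)\times J$. For $A$ large enough, (A.1)–(A.4) hold for every $m$ with $|m|\le1$.

Reveal the signs to the statistician, which can only increase Kullback–Leibler divergences. Given the signs and covariates, the observations are independent. The uncensored part of the $i$-th observation has density
$$\frac1{4B}\Big\{1+\kappa\sigma_i\frac{y-m(X_i)}{8B}+\frac{\sigma_{i-k}}4\Big\}\in\Big[\frac1{8B},\frac3{8B}\Big],\qquad y\in J .$$
The rest of its law is one atom, of mass at least $1/4$. Changing $m$ to $m^*$ changes this density and this mass by at most $c\kappa|m(X_i)-m^*(X_i)|$. Bounding the divergence by the $\chi^2$ distance, we get

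$$\mathrm{KL}(P_m,P_{m^*})\le cn\kappa^2\int(m-m^*)^2. \tag{11}$$

Take a nonzero $C^\infty$ function $\varphi$, supported in $(0,1)$, with $\int\varphi=0$. Put $M=\lceil(n\kappa^2)^{1/(2r+1)}\rceil$ and
$$m_\vartheta(x)=aM^{-r}\sum_{j=0}^{M-1}\vartheta_j\,\varphi(Mx-j),\qquad\vartheta\in\{0,1\}^M .$$
For a small constant $a>0$, these functions satisfy (A.5), and $m_\vartheta^\circ=m_\vartheta$. Two of them that differ in one coordinate are at squared distance $a^2M^{-2r-1}\int\varphi^2$. By (11), their divergence is at most $1/2$ if $a$ is small enough.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that, when neighbouring vertices of $\{0,1\}^M$ have divergence at most $1/2$, the minimax Hamming risk is at least $c'M$. The bumps have disjoint supports, so the minimax MISE is at least $c'M^{-2r}$. This is the lower bound.

In the geometric case, the condition $n\kappa^2\ge(\log n)^{14r+7}$ gives $L(\log n)^6\le cp_*$. The matching upper bound then follows from Theorem 2(a). □

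**Proof of Corollary 1.** (a) A continuous function with values almost everywhere in $b+a\mathbb Z$ is constant. Both claims therefore follow from Theorem 1.

(b) Put
$$h_u(v)=\max_{|e|,|e'|\le u}\Big|\int_0^1\partial_1\gamma(e+sv,e')\,ds\Big| .$$
This is continuous in $v$ and nondecreasing in $u$. For each $v\ne0$ it is positive for some $u$, by aperiodicity. The same is true for $v=0$, since $\partial_1\gamma\not\equiv0$. By compactness, there is one $u$ with $\min_{|v|\le4}h_u(v)>0$.

Hence (A.2) and (A.4) hold with $\kappa=1$, after increasing $A$. Apply Theorem 2(a) with $p=p_*$, noting that $L(\log n)^6=o(n^{1/(2r+1)})$. □

## Appendix A

The first lemma is an elementary form of the coupling of Bradley (1983).

**Lemma 5.** *Let $V_1,\dots,V_K$ each take at most $M$ values. Suppose that $\alpha(\sigma(V_1,\dots,V_{l-1}),\sigma(V_l))\le a$ for all $l$. Then their joint law is within $KMa$ in total variation of the product of the marginals.*

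*Proof.* Compare the law of $(V_1,\dots,V_l)$ with the product of the laws of $(V_1,\dots,V_{l-1})$ and $V_l$. Their total variation distance is
$$\sum_v\sup_E\{P(E\cap\{V_l=v\})-P(E)P(V_l=v)\}\le Ma,$$
where $E$ ranges over $\sigma(V_1,\dots,V_{l-1})$. Sum over $l$. □

The second lemma adapts to $\alpha$-mixing the tensorization of maximal correlation (Witsenhausen, 1975). Its first step is a covariance inequality of the type proved by Dehling and Philipp (1982).

**Lemma 6.** *Let $(U_l,U_l')$, $1\le l\le K$, be i.i.d. couples taking finitely many values. Suppose that $U_1$ and $U_1'$ have the same law and that $\alpha(\sigma(U_1),\sigma(U_1'))\le a$. Let $S$ be a Hilbert-valued function with $ES(U)=0$. Suppose that replacing any one $U_l$ by an independent copy changes $S(U)$ by at most $\Delta$ in $L^4$ norm. Then*
$$|E\langle S(U),S(U')\rangle|\le14Ka^{1/2}\Delta^2 .$$

*Proof.* For real variables whose $\sigma$-fields have mixing coefficient at most $a$, Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states that
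$$|\mathrm{Cov}(\xi,\xi')|\le8a^{1/2}(E\xi^4)^{1/4}(E\xi'^4)^{1/4}.$$
Now let $\xi,\xi'$ be centred and take values in a finite-dimensional Hilbert space. Apply the inequality to $\langle G,\xi\rangle$ and $\langle G,\xi'\rangle$, and integrate over a standard Gaussian vector $G$. Since $E_G\langle G,z\rangle^4=3\|z\|^4$, this gives

$$|E\langle\xi,\xi'\rangle|\le8\sqrt3\,a^{1/2}(E\|\xi\|^4)^{1/4}(E\|\xi'\|^4)^{1/4}. \tag{12}$$

Let $\xi_l$ and $\xi_l'$ be the martingale differences of $S(U)$ and $S(U')$ for the filtration generated by the couples. Then
$$E\langle S(U),S(U')\rangle=\sum_lE\langle\xi_l,\xi_l'\rangle .$$
The couples are independent. So, given the first $l-1$ of them, $\xi_l$ is a centred function of $U_l$ and $\xi_l'$ is a centred function of $U_l'$. Jensen's inequality gives $E\|\xi_l\|^4\le\Delta^4$, and likewise for $\xi_l'$. Apply (12) conditionally, then Hölder's inequality, and sum over $l$. □

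**Lemma 7** (Burkholder, 1988). *If $\xi_l$ are Hilbert-valued martingale differences and $\beta\ge2$, then*
$$\Big(E\Big\|\sum_l\xi_l\Big\|^\beta\Big)^{1/\beta}\le(\beta-1)\Big(E\Big(\sum_l\|\xi_l\|^2\Big)^{\beta/2}\Big)^{1/\beta}.$$
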